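# Sharp Sparsity Thresholds for Estimating a Strategic Network Formation Model with Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ridder and Sheng estimate a preference for friends in common from one large directed network formed under incomplete information. They require the network to be dense, and we determine how far this can be relaxed. Suppose that an individual's links are complements, that there are finitely many types with positive shares, and that the shocks satisfy a tail condition covering logit and probit. If the third moment of the out-degrees is $o(n/\log^2 n)$, a symmetric equilibrium network is asymptotically indistinguishable from the network formed under the same beliefs without the preference. This holds however the preference is scaled. If the second moment is $o(n/\log^2 n)$, the network is indistinguishable from one with independent links. Both bounds are attained by sparse equilibria of a logit specification. There, under a rank condition on homophily, consistent estimation is possible exactly when the degree grows faster than $n^{1/3}/(\log n)^{2/3}$. With unrestricted homophily the threshold is $n^{1/2}/\log n$. For that specification we also derive the critical coefficient at which sparsity breaks down, and the power envelope at the first threshold.

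**Keywords:** network formation, incomplete information, clustering, sparse networks, lower bounds, two-step estimation

## 1 Introduction

Most social networks have few links and many triangles. One explanation is that people value friends who know each other. Measuring this preference from a single network is difficult, because it makes links depend on one another.

Leung (2015) showed that private information makes the problem tractable when utility is separable in an individual's own links. Ridder and Sheng (2020), henceforth RS, remove separability. Each of their $n$ individuals chooses a whole portfolio of links and gains when its members are linked to each other. RS obtain a two-step estimator that converges at rate $n$. Their theory requires link probabilities that do not vanish, while their application is to favor exchange in a village, where links are rare. It is natural to hope that the theory extends to sparse networks once the coefficient on friends in common is scaled up.

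In this paper we show that it extends only to degrees of order $n^{1/3}/(\log n)^{2/3}$, whatever the scaling and whatever the estimator. We assume that own links are complements, that the equilibrium is symmetric, and that the shocks satisfy a tail condition. Our main result bounds the total variation distance from the equilibrium network to two networks with independent links. The bounds involve only $n$, the size of the smallest type, and a moment of the out-degree distribution. No utility parameter appears in them.

With finitely many types of positive share, and out-degrees whose first three moments are those of a variable of order $d$, there are three regimes. The negative entries below hold in the general model. The positive entries are proved for sparse equilibria of a logit specification, with a rank condition in the middle column.

| Degree $d$ | Preference estimable with parametric homophily | Preference estimable with unrestricted homophily |
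|---|---|---|
| $d\ll n^{1/3}/(\log n)^{2/3}$ | No | No |
| $n^{1/3}/(\log n)^{2/3}\ll d\ll n^{1/2}/\log n$ | Yes | No |
| $n^{1/2}/\log n\ll d\ll n$ | Yes | Yes |

The source of the bounds is the portfolio choice that RS introduce. Let $\rho=d/n$, and let $\gamma$ be the coefficient on friends in common. With logistic shocks, linking to everybody costs about $\log(1/\rho)$ per link and returns about $\gamma\rho$ per link. In a sparse equilibrium this option is declined, so $\gamma\rho$ is at most of order $\log(1/\rho)$. The chosen portfolio is smaller by a factor $\rho$. The preference therefore moves the log odds of a link by at most a multiple of $\delta=\rho\log(1/\rho)$. Seeing this shift in $nd$ links requires $nd\delta^2\to\infty$. Seeing the dependence it creates in $n$ portfolios requires $n\delta^2\to\infty$. Most of our work goes into proving that no other feature of the data does better.

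The closest earlier results concern exponential random graphs. With nonnegative interactions, dense versions resemble graphs with independent links, or mixtures of them, in the cut metric (Chatterjee and Diaconis, 2013). At high temperature this also holds on finite sets of links (Bhamidi, Bresler and Sly, 2011). Mele (2017) draws the consequences for identification. Yin and Zhu (2014) obtain Erdős–Rényi moments in sparse models with negative parameters.

Resemblance in these senses does not rule out testing. Bresler and Nagaraj (2018) show that a positive two-star coefficient is detectable when it is much larger than $n^{-1/2}$, and undetectable when it is much smaller. Their lower bound assumes a weak interaction. Ours places no bound on its strength, and concerns a game whose likelihood has no closed form. It is also well known that models with independent links have trouble producing clustering in sparse networks (Chandrasekhar and Jackson, 2016). We show that the RS model reduces to such a model. Methods for sparse pairwise stable networks (Leung, 2019; Gao and Li, 2026) are not affected, since stability tests one link at a time.

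The argument also yields an exact inequality that any fitted model must satisfy. An approximate calculation suggests that the estimates reported by RS violate it by a factor of about two.

Section 2 describes the model and Section 3 studies optimal portfolios. Section 4 gives the lower bounds and Section 5 attains them. Section 6 returns to the application, and Section 7 concludes. Proofs are in the Appendix.

## 2 Model

There are $n\ge3$ individuals with observed types $X_i$, which we treat as fixed. Every type has at least $m+1\ge2$ members. We write $G_{ij}=1$ if $i$ forms a link to $j$.

**Utility.** As in RS, individual $i$ receives
$$
\frac1{n-1}\sum_{j\ne i}G_{ij}\Big(u_{ij}+\frac1{2(n-2)}\sum_{k\ne i,j}G_{ik}v_{i,jk}-\epsilon_{ij}\Big).
$$
The terms $u_{ij}$ and $v_{i,jk}=v_{i,kj}$ depend on the types and on the links of other individuals. Leading examples are
$$
u_{ij}=u^0(X_i,X_j)+\beta_4G_{ji}+\frac1{n-2}\sum_{k\ne i,j}(\beta_5G_{kj}+\beta_6G_{jk}), \tag{2.1}
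$$
$$
v_{i,jk}=\gamma\,(G_{jk}+G_{kj}). \tag{2.2}
$$
We impose these forms only where stated. Utilities and types may change with $n$ in any way.

**Information.** Only individual $i$ observes $(\epsilon_{ij})_{j\neq i}$.

**Assumption 1.** *The shocks are i.i.d. with a fixed cdf $F$, a positive continuous density $f$ and a finite mean. For some $\nu\ge1$, the ratio $f(x)/(|x|^{\nu-1}F(x))$ is bounded above and away from zero on $x\le-1$.*

The logistic distribution has $\nu=1$ and the normal has $\nu=2$.

**Equilibrium.** In a Bayesian Nash equilibrium, put $U_{ij}=\mathbb E u_{ij}$, $J_{i,jk}=\mathbb Ev_{i,jk}/(n-2)$ and $p_{ij}=\mathbb EG_{ij}$. Individual $i$ links to the set $S_i$ that maximizes
$$
W_i(S)=\sum_{j\in S}(U_{ij}-\epsilon_{ij})+\sum_{\{j,k\}\subset S}J_{i,jk}.
$$
The maximizer is almost surely unique, and the sets $S_i$ are independent across $i$. Let $D_i=|S_i|$ be the out-degree. Comparing $S_i$ with the sets that differ from it by one link gives, almost surely,
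$$
j\in S_i\iff \epsilon_{ij}\le U_{ij}+h_{ij}(S_i),\qquad h_{ij}(S)=\sum_{k\in S\setminus j}J_{i,jk}. \tag{2.3}
$$

**Assumption 2.** *(i) The equilibrium is symmetric: $U_{ij}$ and $J_{i,jk}$ depend on individuals only through their types. (ii) $J_{i,jk}\ge0$.*

RS maintain part (i). Part (ii) covers their triadic and cyclic closure terms with any nonnegative, type-dependent coefficients. By (2.3), it implies $p_{ij}\ge F(U_{ij})$.

## 3 Optimal Link Choices

Condition (2.3) does not exhaust optimality, because an individual must also prefer her portfolio to very large ones. This gives a revealed preference inequality in the spirit of Pakes, Porter, Ho and Ishii (2015). Let $\bar p$ be the average of $p_{ij}$. Let $\bar t$ be the average of $\mathbb E[G_{ij}G_{ik}G_{jk}]$ over ordered triples of distinct individuals.

**Proposition 3.1.** *Under Assumption 1 and (2.2), every equilibrium satisfies*
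$$
\gamma(\bar p-\bar t)\le\frac1{n(n-1)}\sum_{i\ne j}\mathbb E(\epsilon_{ij}-U_{ij})_+ . \tag{3.1}
$$
*With logistic shocks the summand equals $\log(1+e^{-U_{ij}})$.*

*Proof.* See Appendix A.1.

Inequality (3.1) leaves open that a very large interaction is offset by very costly links. The next lemma rules this out for the types to which an individual actually links. Put $L=(\log n)^{1/\nu}$.

**Lemma 3.1.** *Suppose that Assumptions 1–2 hold, $m\ge5$ and $\Pr(D_i>m/20)\le1/4$. There is a set $\mathcal A$ of potential partners of $i$, consisting of whole types, such that*
$$
\Pr(S_i\not\subset\mathcal A)\le\Pr(D_i>m/20)+n^{-2},
$$
*and $U_{ij}\ge-CL$ and $J_{i,jk}\le CL/m$ for all distinct $j,k\in\mathcal A$. The constant $C$ depends only on $F$.*

*Proof.* See Appendix A.1.

It remains to bound the information carried by weak interactions. We state the result for an abstract version of (2.3). Let $(\xi_j)$ be finitely many independent uniform variables on $(0,1)$. For each index $j$ and set of indices $S$, let $\varphi_j(S)=\varphi_j(S\setminus j)\in(0,1/2]$. Put $a_j=\varphi_j(\emptyset)$ and $a=\sum_ja_j$. Suppose that, for all $j$, $k$ and $S$,
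$$
\varphi_j(S)\le3a_j,\qquad 0\le\operatorname{logit}\varphi_j(S\cup k)-\operatorname{logit}\varphi_j(S)\le\lambda. \tag{3.2}
$$
Call $S$ *stable* if $S=\{j:\xi_j\le\varphi_j(S)\}$. Iterating this monotone map from the empty set produces the smallest stable set $Y$. Let $y_j=\Pr(j\in Y)$.

**Lemma 3.2.** *If (3.2) holds and $\lambda a\le1/34$, then for an absolute constant $C$:*

1. *The probability that there is more than one stable set is at most $C(\lambda a)^2$.*
2. *$a_j\le y_j\le a_j(1+9\lambda a)$.*
3. *For any set $K$, the count $|Y\cap K|$ has variance at most $Ca$ and fourth central moment at most $C(a+a^2)$.*
4. *The Kullback–Leibler divergence of the law of $Y$ from $\bigotimes_j\mathrm{Bernoulli}(y_j)$ is at most $C(\lambda a)^2$.*

*Proof.* See Appendix A.1.

The squares in parts 1 and 4 are essential. Bounds of order $\lambda a$ would not vanish when summed over $n$ individuals, even with bounded degrees.

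The proof follows the avalanche set off by one link, as in the random-field Ising model (Sethna et al., 1993). It also bounds the probability of an outcome by the probability that the outcome solves the system, as in Ciliberto and Tamer (2009). RS note the analogy between (2.3) and such games in their online appendix.

## 4 Lower Bounds

Let $P$ be the law of the equilibrium network. We compare it with two alternatives.

- $P^0$ has independent links with probabilities $F(U_{ij})$. It results when individuals keep their beliefs and lose the preference for friends in common.
- $\mathcal Q$ is the set of laws with independent links whose probabilities lie in $(0,1)$ and depend only on the two types. These are the dyadic models with unrestricted homophily.

Write TV for total variation distance, and define the degree moments
$$
M_r=\frac1n\sum_i\mathbb E(1+D_i)^r .
$$

**Theorem 4.1 (Indistinguishability).** *Under Assumptions 1–2, there is a constant $C$ depending only on $F$ such that*
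$$
\inf_{Q\in\mathcal Q}\mathrm{TV}(P,Q)^2\le C\,\frac{n\log^2n}{m^2}\,M_2,\qquad
\mathrm{TV}(P,P^0)^2\le C\,\frac{n\log^2n}{m^2}\,M_3 .
$$

*Proof.* See Appendix A.2.

If $u_{ij}$ depends only on types, $P^0$ is the equilibrium of the game with $v=0$. With separable spillovers, beliefs adjust when $v$ is removed. Bounded spillovers do not change the conclusion.

**Corollary 4.1.** *Suppose that Assumptions 1–2 and (2.1) hold, that $m/n$ is bounded away from zero, and that $\beta_4,\beta_5,\beta_6$ are bounded. If $M_3=o(n/\log^2n)$, the game with the same $u$ and with $v=0$ has a symmetric equilibrium whose law is within $o(1)$ of $P$ in total variation.*

*Proof.* See Appendix A.2.

In this range, no valid test of $v=0$ has asymptotic power above its level, even if $u$ and $F$ are known. Every statistic, including clustering coefficients and measures of support, has asymptotically the same distribution with and without the preference.

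**Remark 4.1 (Many types).** Theorem 4.1 does not fix the number of types $T$. With types of equal size, the second bound vanishes when $T^2M_3\log^2n=o(n)$. If $M_3$ is bounded, the preference leaves no trace until $T$ is of order $n^{1/2}/\log n$.

**Remark 4.2 (Scope).** The bounds involve higher moments of the degree, so they can be uninformative when a few individuals link to a large share of the population. Complementarity is also needed. Take one type, logistic shocks, $F(u_{ij})=1/n$ and $v_{i,jk}=-n^2$. By (2.3), nobody forms two links unless some shock is below $-n$. Then $M_3$ is bounded, yet $\mathrm{TV}(P,P^0)\to1$.

## 5 Estimation

We now show that neither threshold can be improved.

**Assumption 3.** *There are $T$ types, with sizes $n_s$ and $n_s/n\to\mu_s>0$. The shocks are standard logistic. For individuals of types $s$ and $t$,*
$$
u_{ij}=\log\rho_n+z_{st}'\beta_n,
$$
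*where $\beta_n\to\beta$, $\rho_n\to0$ and $n\rho_n\ge1$. The fixed regressors $z_{st}$ include a constant and have full column rank. Finally, (2.2) holds with*
$$
\gamma_n=c_n\,\frac{\log(1/\rho_n)}{\rho_n},\qquad 0\le c_n\to c\in[0,\infty].
$$

Write $\rho=\rho_n$, $\ell=\log(1/\rho)$, $d=n\rho$ and $\kappa_{st}=\exp(z_{st}'\beta)$. Call a sequence of symmetric equilibria *regular* if its link probabilities satisfy $p_{st}/\rho\to\kappa_{st}$. Define
$$
c^*=\min_{\emptyset\ne\mathcal S\subset\{1,\dots,T\}}\frac{\sum_{s\in\mathcal S}\mu_s}{\sum_{s,t\in\mathcal S}\mu_s\mu_t\kappa_{st}} .
$$

**Proposition 5.1.** *Suppose that Assumption 3 holds. If $c<c^*$, regular equilibria exist, and in all of them $M_2\asymp d^2$ and $M_3\asymp d^3$. If $c>c^*$, then $\bar p\to1$ along every sequence of symmetric equilibria.*

*Proof.* See Appendix A.3.

Thus $\ell/\rho$ is the relevant scale for $\gamma$. Given the other elements of Assumption 3, we call an estimator $\hat\gamma$ *consistent* if
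$$
(\rho/\ell)(\hat\gamma-\gamma_n)\to_p0
$$
for all $\beta_n\to\beta$, all $c_n\to c\in[0,c^*)$ and all regular equilibria. For $c>0$ this means $\hat\gamma/\gamma_n\to_p1$.

**First step.** As in RS, let $\hat p_{st}$ be the frequency of links from type $s$ to type $t$. The expected support of a link,
$$
w_{ij}=\frac1{n-2}\sum_{k\ne i,j}p_{ik}(p_{jk}+p_{kj}),
$$
depends only on the two types. Let $\hat w_{st}$ be its plug-in estimator.

**Second step.** Regress $\operatorname{logit}\hat p_{st}$ on $(z_{st},\hat w_{st})$ with weights $n_sn_t\hat p_{st}$, in the manner of Berkson (1944). Let $\hat\gamma$ be the coefficient on $\hat w_{st}$. Its squared standard error is the corresponding diagonal entry of the inverse weighted Gram matrix. Neither quantity requires knowledge of $\rho$.

**Asymptotic analysis.** Put $\omega_{st}=\sum_r\mu_r\kappa_{sr}(\kappa_{tr}+\kappa_{rt})$ and
$$
I=\min_b\sum_{s,t}\mu_s\mu_t\kappa_{st}(\omega_{st}-z_{st}'b)^2,\qquad
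\tau_n=\sqrt{d^3/n}\,\log(n/d).
$$
The rank condition $I>0$ says that support is not collinear with the homophily regressors. For example, take $\mu=(1/3,2/3)$, $z_{st}=(1,1\{s=t\})'$ and $\beta=(0,\log2)'$. Then $c^*=9/14$ and $I=32/45$.

**Theorem 5.1 (Asymptotic Distribution and Power).** *Suppose that Assumption 3 holds with $c<c^*$ and $I>0$, and that the equilibria are regular.*

1. *$\tau_n(\rho/\ell)(\hat\gamma-\gamma_n)\to_dN(0,1/I)$.*
2. *Suppose that $\tau_n\to\tau\in(0,\infty)$. Consider any test that has asymptotic level $\alpha$ along every sequence with $\gamma_n=0$ and homophily coefficients tending to $\beta$. Its limiting power is at most*
$$
\Phi\big(c\tau\sqrt I-\Phi^{-1}(1-\alpha)\big).
$$
*The one-sided $t$-test based on $\hat\gamma$ attains this bound.*

*Proof.* See Appendix A.3.

Since $c<c^*$, power at the threshold is bounded away from one over all these alternatives.

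**Unrestricted homophily.** If $z$ contains an indicator for every pair of types, then $I=0$. The preference can still be recovered from the dependence it creates, which makes out-degrees overdispersed. Let $\bar D_s$ be the mean out-degree of type $s$, and define
$$
\tilde\gamma=\frac{\sum_i\big[(D_i-\bar D_{X_i})^2-D_i\big]}{2\sum_{i\ne j}\hat p_{ij}\hat w_{ij}} .
$$

**Theorem 5.2 (Sharp Thresholds).** *Suppose that Assumption 3 holds.*

1. *If $I>0$, a consistent estimator exists if and only if $d^3\log^2n/n\to\infty$. In that case $\hat\gamma$ is consistent.*
2. *If $z$ spans all functions of the pair of types, a consistent estimator exists if and only if $d^2\log^2n/n\to\infty$. In that case $\tilde\gamma$ is consistent.*

*Proof.* See Appendix A.3.

## 6 Empirical Application

RS fit (2.2) with logistic shocks to a village with $n=395$ and 36 types. Their full specification gives $\hat\gamma=884$, with standard error 52. Theorem 4.1 has no numerical force at this size, but Proposition 3.1 is exact. RS report neither the density nor the intercept, so the following check is approximate and is not one of our formal results.

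Their first specification is an ordinary logit, in which the same-age indicator has standard error 0.045. In a logit with a constant, the conventional variance of the coefficient on a binary regressor is at least four divided by the number of links. This suggests at least 1,930 links among the 155,630 pairs, or $\bar p\ge0.0124$. Neglecting $\bar t$, which is of order $\bar p^3$ in the fitted model, the left side of (3.1) is about 11 at that density.

The reported variance of the fitted log odds is 1.205. A lognormal approximation puts their mean near $\log(0.0124)-0.6\approx-5.0$. Friends in common contribute about $2\hat\gamma\bar p^2\approx0.3$ to this mean. The right side of (3.1) is therefore about 5.3.

On these figures, the average villager would do better by offering a favor to everybody, and the fitted network is not a Bayesian Nash equilibrium. A likely reason is that RS compute choices by iterating a first-order condition, which can stop at a local optimum. Evaluating (3.1) with the data would check this directly.

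## 7 Conclusion

When individuals choose whole portfolios and their links are complements, sparsity limits how strong the complementarity can be. With a fixed number of types, the preference for friends in common cannot be estimated below degree $n^{1/3}/(\log n)^{2/3}$. The dependence between links cannot be seen below degree $n^{1/2}/\log n$. Simple estimators attain both thresholds in the logit case.

The proofs indicate what a model for sparser networks would have to change. It could let the benefit of common friends saturate, add a convex cost of links, or restrict the deviations that individuals consider. We have not treated undirected networks, where mutual consent prevents an individual from linking to everybody.

## A Appendix

**Notation.** The constant $C$ may change from line to line. We drop the index $i$ when one individual is fixed, and write $S^*$ for her optimal set.

Let $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. The distance $H$ is a metric, and $H^2$ is bounded by $2\,\mathrm{TV}$ and by the Kullback–Leibler and $\chi^2$ divergences. Over products, $H^2$ is subadditive and $1-H^2/2$ is multiplicative. Also $\mathrm{TV}^2\le1-(1-H^2/2)^2\le H^2$.

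We use two classical inequalities. By Harris (1960), two nonincreasing functions of independent variables have nonnegative covariance. By Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12), martingale differences $Z_j$ satisfy
$$
\mathbb E\Big(\sum_jZ_j\Big)^4\le C\,\mathbb E\Big(\sum_j\mathbb E[Z_j^2\mid\mathcal F_{j-1}]\Big)^2+C\sum_j\mathbb EZ_j^4 .
$$

### A.1 Proofs in Section 3

**Proof of Proposition 3.1.** Individual $i$ does not gain by linking to everybody. Hence
$$
\frac\gamma{n-2}\sum_{j\ne i}\sum_{k\ne i,j}(1-G_{ij}G_{ik})p_{jk}\le\sum_{j\notin S_i\cup i}(\epsilon_{ij}-U_{ij})\le\sum_{j\ne i}(\epsilon_{ij}-U_{ij})_+ .
$$
Independence across individuals gives $\mathbb E[G_{ij}G_{ik}]\,p_{jk}=\mathbb E[G_{ij}G_{ik}G_{jk}]$. Take expectations, sum over $i$ and divide by $n(n-1)$. ∎

**Proof of Lemma 3.1.** Let $B(\mathcal A)$ be the event that $S^*\subset\mathcal A$ and $|S^*|\le m/20$. Start with $\mathcal A$ equal to all potential partners. Whenever $\mathcal A$ contains a type with
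$$
\Pr(S^*\text{ meets that type},\ B(\mathcal A))\le n^{-3},
$$
delete that type. There are at most $n$ deletions, and each lowers $\Pr(B(\mathcal A))$ by at most $n^{-3}$. The final event $B$ therefore satisfies
$$
\Pr(B^c)\le\Pr(D>m/20)+n^{-2}<1/2 .
$$
This proves the first claim. If $\mathcal A$ is empty there is nothing more to prove.

Otherwise let $J^*$ be the largest $J_{jk}$ within $\mathcal A$. Each remaining type has a member $j$ with $\Pr(j\in S^*,B)>n^{-4}$. On that event (2.3) gives $\epsilon_j\le U_j+J^*m/20$. Integrating the lower bound on $f/F$ in Assumption 1 shows that $F(x)>n^{-4}$ implies $x\ge-CL$. Hence
$$
U_j\ge-CL-J^*m/20\qquad\text{for all }j\in\mathcal A. \tag{A.1}
$$

Let $r=\lfloor m/2\rfloor$, so that $m/20\le r/8$. From the types that attain $J^*$, choose disjoint sets $K_1,K_2$ of size $r$ with $J_{jk}=J^*$ for all $j\in K_1$ and $k\in K_2$. Put $K=K_1\cup K_2$. By Markov's inequality, $\sum_{j\in K}|\epsilon_j|\le4r\,\mathbb E|\epsilon|$ with probability at least $1/2$. This event meets $B$ with positive probability. On the intersection, optimality, $J\ge0$ and (A.1) give
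$$
0\ge W(S^*\cup K)-W(S^*)\ge J^*\Big(\frac{7r}8\Big)^2-2r\Big(CL+\frac{J^*r}8\Big)-4r\,\mathbb E|\epsilon|\ge\frac{J^*r^2}2-C'rL .
$$
So $J^*\le CL/m$, and then (A.1) gives $U_j\ge-CL$. ∎

**Proof of Lemma 3.2.** The derivative of the inverse logit is at most its value. So (3.2) implies
$$
0\le\varphi_j(S\cup k)-\varphi_j(S)\le3\lambda a_j. \tag{A.2}
$$
The system restricted to any subset of the indices also satisfies the hypotheses.

*Part 1.* We have $Y=S$ exactly when two events occur:

- the iteration restricted to $S$ reaches all of $S$;
- $\xi_k>\varphi_k(S)$ for every $k\notin S$.

The first event depends only on $(\xi_k)_{k\in S}$. Given $Y=S$, the remaining $\xi_k$ are therefore independent and uniform on $(\varphi_k(S),1)$.

Let $E_r$ be the event that at least $r$ indices $k\notin Y$ satisfy $\xi_k\le\varphi_k(Y)+3\lambda a_kr$. Since $\varphi_k\le1/2$,
$$
\Pr(E_r\mid Y)\le\frac{(6\lambda ar)^r}{r!}\le(17\lambda a)^r. \tag{A.3}
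$$
Any other stable set contains $Y$. If it has $r$ further elements, then $E_r$ occurs by (A.2). The case $r=1$ is impossible, because $\varphi_k(Y\cup k)=\varphi_k(Y)$. Summing (A.3) over $r\ge2$ proves part 1.

*Part 2.* Let $Y^j\subset Y$ be the smallest stable set of the system without $j$. It is independent of $\xi_j$. If $\xi_j>\varphi_j(Y^j)$, then $Y^j$ is stable in the full system, so $Y=Y^j$. Otherwise $j\in Y$. Thus $y_j=\mathbb E\varphi_j(Y^j)$. Now use (A.2) and $\mathbb E|Y^j|\le3a$.

*Part 3.* Let $R_j=|Y\setminus(Y^j\cup j)|$, which is zero unless $j\in Y$. If $R_j=r\ge1$, then by (A.2) the event $E_r$ occurs in the system without $j$. Conditioning on $Y^j$ and $\xi_j$ gives
$$
\Pr(R_j=r)\le y_j(17\lambda a)^r. \tag{A.4}
$$
So $V_j=|Y|-|Y^j|$ satisfies $\mathbb EV_j^2\le\mathbb EV_j^4\le Ca_j$, and it vanishes unless $\xi_j\le3a_j$.

Reveal the $\xi_j$ in order, and let $Z_j$ be the martingale differences of $|Y\cap K|$. As in the Efron–Stein argument, subtracting $|Y^j\cap K|$ does not change $Z_j$. Hence $\mathbb EZ_j^4\le Ca_j$ and, by Cauchy–Schwarz,
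$$
\mathbb E[Z_j^2\mid\mathcal F_{j-1}]\le\mathbb E[V_j^2\mid\mathcal F_{j-1}]\le\big(3a_j\,\mathbb E[V_j^4\mid\mathcal F_{j-1}]\big)^{1/2}.
$$
The right side has $L^2$ norm at most $Ca_j$. Summing over $j$ gives the variance bound, and Rosenthal's inequality gives the fourth moment bound.

*Part 4.* Let $g_j=\operatorname{Cov}(1\{j\in Y\},|Y\setminus j|)$. Since $|Y\setminus j|=|Y^j|+R_j$,
$$
g_j=\operatorname{Cov}(\varphi_j(Y^j),|Y^j|)+(1-y_j)\,\mathbb ER_j. \tag{A.5}
$$
The sets $Y$ and $Y^j$ are nonincreasing in $\xi$, and $3\lambda a_j|S|-\varphi_j(S)$ is nondecreasing in $S$. By Harris's inequality, the covariance in (A.5) is at most $3\lambda a_j\operatorname{Var}|Y^j|$. Part 3 and (A.4) now give
$$
0\le g_j\le C\lambda a\,a_j. \tag{A.6}
$$

Write $x_j(S)=\operatorname{logit}\varphi_j(S)$, and let $\mathrm{Ent}$ denote binary entropy. We have $\Pr(Y=S)\le\Pr(S\text{ is stable})$, and $\log(1+e^x)\ge yx+\mathrm{Ent}(y)$ for all $y\in(0,1)$. Therefore
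$$
\begin{aligned}
\log\Pr(Y=S)&\le\sum_j\big[1\{j\in S\}x_j(S)-\log(1+e^{x_j(S)})\big]\\
&\le\sum_j\big[(1\{j\in S\}-y_j)x_j(S)-\mathrm{Ent}(y_j)\big].
\end{aligned}
$$
Average over the law of $Y$ and add $\sum_j\mathrm{Ent}(y_j)$. This shows that the divergence is at most $\sum_j\operatorname{Cov}(1\{j\in Y\},x_j(Y))$. The function $\lambda|S\setminus j|-x_j(S)$ is nondecreasing. By Harris's inequality and (A.6), the sum is at most $\lambda\sum_jg_j\le C(\lambda a)^2$. ∎

### A.2 Proofs in Section 4

**Proof of Theorem 4.1.** Put $\delta_i^2=\mathbb E(1+D_i)^2\log^2n/m^2$, which is at least $n^{-2}$. Let $\eta_0$ be a small constant depending on $F$. If some $\delta_i>\eta_0$, both bounds hold trivially with $C=\eta_0^{-2}$. So fix $i$ and suppose that $\delta_i\le\eta_0$.

Then $m\ge5$ and $\Pr(D>m/20)\le400\delta_i^2\le1/4$, so Lemma 3.1 applies. Use the same types in $\mathcal A$ for all individuals of the same type. Let $a_j=F(U_j)\le p_{ij}$. Then $a\le\mathbb ED$, and by symmetry $a_j\le\mathbb ED/m\le\eta_0$. In particular $U_j\le-2$ and $a_j\le1/6$.

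On $[-CL,-1]$, Assumption 1 bounds the derivative of $\operatorname{logit}F$ by some $b=C'L^{\nu-1}\ge1$. Set $\xi_j=F(\epsilon_j)$ and
$$
\varphi_j(S)=\begin{cases}F\big(U_j+\min\{h_j(S\cap\mathcal A),1/b\}\big),&j\in\mathcal A,\\ a_j,&j\notin\mathcal A.\end{cases}
$$
The truncation gives $\varphi_j\le e\,a_j$. So (3.2) holds with $\lambda=b\,CL/m=C''\log n/m$, and $\lambda a\le C''\delta_i\le1/34$.

Suppose that $S^*\subset\mathcal A$ and $D\le1/\lambda$. Then the truncation does not bind at $S^*$, and (2.3) shows that $S^*$ is stable. For $j\notin\mathcal A$ this uses $\epsilon_j>U_j+h_j(S^*)\ge U_j$. Consequently
$$
\Pr(S^*\ne Y)\le400\delta_i^2+n^{-2}+\lambda^2\,\mathbb ED^2+C(\lambda a)^2\le C\delta_i^2 .
$$

Let $P_i$ and $P_i^0$ be the laws of row $i$ under $P$ and $P^0$, and let $Q_i=\bigotimes_j\mathrm{Bernoulli}(y_j)$. The last display and part 4 of Lemma 3.2 give $H^2(P_i,Q_i)\le C\delta_i^2$. Part 2 gives
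$$
H^2(Q_i,P_i^0)\le\sum_j\frac{(y_j-a_j)^2}{a_j(1-a_j)}\le C\lambda^2a^3 .
$$
Since $a^3\le\mathbb ED^3$, we obtain, whenever $\delta_i\le\eta_0$,
$$
H^2(P_i,Q_i)\le C\frac{\log^2n}{m^2}\mathbb E(1+D_i)^2,\qquad H^2(P_i,P_i^0)\le C\frac{\log^2n}{m^2}\mathbb E(1+D_i)^3. \tag{A.7}
$$
By symmetry $Q=\bigotimes_iQ_i$ belongs to $\mathcal Q$. Rows are independent under all three laws, so summing (A.7) over $i$ proves the theorem. ∎

**Proof of Corollary 4.1.** Every type has a share bounded away from zero. Hence $p_{ij}\le q:=CM_3^{1/3}/n$ for some $C\ge1$, and $n^2q^3\log^2n\to0$. For symmetric beliefs $p'$ with entries in $[0,2q]$, (2.1) gives $|U_{ij}(p')-U_{ij}|\le Cq$.

Put $x=F(U_{ij})\le q$ and $x'=F(U_{ij}(p'))$. Either $x,x'\le n^{-4}$, or both arguments lie in $[-CL,-1]$ for large $n$. On that interval $\log F$ has derivative at most $C\log n$, so in the second case $|x'/x-1|\le Cq\log n$.

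In both cases $x'\le2q$ for large $n$. By Brouwer's theorem, the map $p'\mapsto F(U(p'))$ has a fixed point in this box. It is a symmetric equilibrium of the game with $v=0$, and its links are independent. Its squared Hellinger distance from $P^0$ is at most $Cn^2(q^3\log^2n+n^{-4})\to0$. Theorem 4.1 completes the proof. ∎

### A.3 Proofs in Section 5

Put $\delta=\rho\ell$, which tends to zero. Constants may now depend on the elements of Assumption 3. We first describe best responses.

**Lemma A.1.** *Suppose that Assumption 3 holds with $c<c^*$. There is $\eta>0$ such that the following statements hold uniformly over symmetric beliefs with $0\le p_{st}\le(1+\eta)\rho\kappa_{st}$. For an individual of type $s$, let $\pi_j=\Pr(j\in S^*)$ and $a_j=F(U_j)$, and let $N_t$ count her links to type $t$.*

1. *$\pi_j=a_j(1+O(\delta))$ and $\operatorname{logit}\pi_j=U_j+\sum_{k\ne j}J_{jk}\pi_k+O(\ell\delta/n)$.*
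2. *$\operatorname{Cov}(N_t,N_{t'})=d\mu_t\kappa_{st}1\{t=t'\}+o(d)$, and $N_t$ has fourth central moment $O(d^2)$.*
3. *The squared Hellinger distance from the law of $S^*$ to $\bigotimes_j\mathrm{Bernoulli}(\pi_j)$ is $O(\delta^2)$.*
4. *If $d\to\infty$, then $\operatorname{Var}D-\mathbb ED=2\sum_j\sum_{k\ne j}J_{jk}a_ja_k+o(d\delta)$.*

**Proof.** Call an event negligible if its probability vanishes faster than every power of $n$. Such events do not affect the moment estimates below, because $\rho\ge1/n$ and the counts involved are at most $n$.

*Step 1: the optimal set is small.* Choose $\eta\in(0,1/2)$ with $(1+\eta)c<(1-2\eta)c^*$. The function $c^*\sum_{s,t}\kappa_{st}x_sx_t-\sum_sx_s$ is convex in each coordinate and is nonpositive at the vertices of $\prod_s[0,\mu_s]$. It is therefore nonpositive on that box. Apply this to the type counts of $S$ divided by $\max_s(n_s/\mu_s)=n(1+o(1))$. For large $n$ and every $S$,
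$$
\sum_{\{j,k\}\subset S}J_{jk}=\frac{\gamma_n}{n-2}\sum_{j\in S}\sum_{k\in S\setminus j}p_{jk}\le(1-2\eta)\ell\,|S| .
$$
Since $W(S^*)\ge W(\emptyset)=0$,
$$
\eta\ell\,|S^*|\le\sum_j\big(U_j+(1-\eta)\ell-\epsilon_j\big)_+ .
$$
Each summand exceeds $x\ge0$ with probability at most $C\rho^\eta e^{-x}$. Its moment generating function at $1/2$ is thus at most $1+C\rho^\eta$. With $n_0=n\rho^{\eta/2}\ge\sqrt n$, the sum is at least $n_0$ with probability at most $\exp(Cn\rho^\eta-n_0/2)$. Hence $|S^*|<n_0$ outside a negligible event.

*Step 2: comparison with $Y$.* Apply Lemma 3.2 with $\xi_j=F(\epsilon_j)$, $\varphi_j(S)=F(U_j+\min\{h_j(S),1\})$ and $\lambda=C\ell/n$. Here $a_j\asymp\rho$, $\lambda a\asymp\delta$ and $\lambda n_0\to0$. Since $Y\subset\{j:\xi_j\le3a_j\}$, a Chernoff bound gives $|Y|\le n_0-1$ outside a negligible event.

By Step 1, $S^*$ is stable outside a negligible event. By (A.3) with $r\ge2$, the first four moments of $|S^*\triangle Y|$ are $O(\delta^2)$. Symmetry within types then gives $\pi_j-y_j=O(\delta^2/n)$.

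The first claim of part 1, the fourth moment bound and part 3 now follow from Lemma 3.2. The covariances between distinct indicators of $Y$ are nonnegative, and by (A.6) they sum to $O(d\delta)$. Replacing $Y$ by $S^*$ changes the means and covariances of counts by $O(\sqrt d\,\delta)$. This proves part 2.

*Step 3: the mean.* Let $h=h_j(Y^j)$. Because covariances are nonnegative,
$$
\operatorname{Var}h\le\lambda^2\operatorname{Var}|Y^j|=O(\lambda\delta).
$$
By (A.4) and Step 2, $\mathbb Eh=\sum_{k\ne j}J_{jk}\pi_k+O(\lambda\delta)$. On $[U_j,U_j+1]$ we have $F''=O(\rho)$. Expanding $y_j=\mathbb E\varphi_j(Y^j)$ around the mean therefore gives
$$
y_j=F(U_j+\mathbb Eh)+O(\rho\lambda\delta).
$$
The difference $\pi_j-y_j$ is also $O(\rho\lambda\delta)$. Taking logits proves part 1.

*Step 4: the variance.* Put $\bar h_j=\sum_{k\ne j}J_{jk}a_k=O(\delta)$. We show that each term in (A.5) equals $a_j\bar h_j+o(\rho\delta)$.

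Let $\psi(x)$ equal $F(U_j+x)$ on $[0,\lambda n_0]$ and continue linearly beyond. Its slope is $a_j(1+o(1))$ everywhere, and $\varphi_j(Y^j)=\psi(h)$ outside a negligible event. Apply Harris's inequality with the upper and the lower bound on this slope:
$$
\operatorname{Cov}(\psi(h),|Y^j|)=(1+o(1))\,a_j\sum_{k\ne j}J_{jk}\operatorname{Cov}(1\{k\in Y^j\},|Y^j|).
$$
The last covariance is $a_k(1+o(1))$, by part 2 of Lemma 3.2 and (A.6) for the system without $j$. This handles the first term.

For the second term, let $R_j'$ be zero if $j\notin Y$. Otherwise let it count the indices $k\notin Y^j\cup j$ with $\xi_k\le\varphi_k(Y^j\cup j)$. Then $R_j'\le R_j$, with equality when $R_j\le1$. By (A.4), $\mathbb ER_j-\mathbb ER_j'=O(\rho\delta^2)$. Given $j\in Y$ and $Y^j=S$ with $|S|\le n_0-1$, the mean of $R_j'$ is
$$
\sum_{k\notin S\cup j}\frac{\varphi_k(S\cup j)-\varphi_k(S)}{1-\varphi_k(S)}=(1+o(1))\sum_{k\notin S\cup j}J_{jk}a_k=\bar h_j+o(\delta).
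$$
The last equality holds because the omitted terms total $O(n_0\lambda\rho)=o(\delta)$.

Thus $g_j=2a_j\bar h_j+o(\rho\delta)$. Finally,
$$
\operatorname{Var}|Y|-\mathbb E|Y|=\sum_jg_j-\sum_jy_j^2,
$$
and $\sum_jy_j^2=O(d\rho)=o(d\delta)$. Passing to $S^*$ costs $O(\sqrt d\,\delta)=o(d\delta)$. ∎

**Proof of Proposition 5.1.** Let $c<c^*$. Best-response link probabilities are continuous in beliefs, because the maximizer is almost surely unique. By part 1 of Lemma A.1, they map the box of beliefs in that lemma into itself for large $n$, and they equal $\rho\kappa_{st}(1+o(1))$. Brouwer's theorem gives a regular sequence of equilibria. Every regular sequence eventually lies in the box, so parts 1 and 2 give the orders of $M_2$ and $M_3$.

Now let $c>c'>c^*$. Any equilibrium has $p_{st}\ge F(U_{st})=\rho\kappa_{st}(1+o(1))$. Let $\mathcal S$ attain the minimum defining $c^*$, and let $K$ consist of all potential partners with types in $\mathcal S$. For any $S$ with $|S|\le\eta n$, counting only the new pairs inside $K\setminus S$ gives
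$$
W(S\cup K)-W(S)\ge n\ell\Big[\Big(\frac{c'}{c^*}-1\Big)\sum_{s\in\mathcal S}\mu_s-C\eta-o(1)\Big]-\sum_j|\epsilon_j| .
$$
For small $\eta$ the right side is positive with probability tending to one. Hence every individual has expected degree at least $\eta n/2$ for large $n$. It follows that $\sum_{k\ne i,j}J_{i,jk}\ge\gamma_n\eta/3$ for every $j$.

Adding all missing links therefore gains at least
$$
\sum_{j\notin S^*}(U_j+\gamma_n\eta/6-\epsilon_j).
$$
This gain cannot be positive, and $\min_jU_j+\gamma_n\eta/6\to\infty$. So the expected number of missing links is $o(n)$. ∎

**Proof of Theorem 5.1.** Rows are independent. By part 2 of Lemma A.1, Lyapunov's theorem and the delta method, the variables
$$
e_{st}=n\sqrt\rho\,(\operatorname{logit}\hat p_{st}-\operatorname{logit}p_{st})
$$
converge jointly to independent $N(0,1/(\mu_s\mu_t\kappa_{st}))$ variables. In equilibrium $\sum_kJ_{i,jk}p_{ik}=\gamma_nw_{ij}$. Since $\sqrt\rho\,\ell\delta\to0$, part 1 of the lemma gives
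$$
\operatorname{logit}p_{st}=\log\rho+z_{st}'\beta_n+\gamma_nw_{st}+o\big(1/(n\sqrt\rho)\big). \tag{A.8}
$$
Also $w_{st}/\rho^2\to\omega_{st}$ and $\gamma_n(\hat w_{st}-w_{st})=O_p(\delta/(n\sqrt\rho))$. Therefore
$$
\operatorname{logit}\hat p_{st}=\log\rho+z_{st}'\beta_n+\gamma_n\rho^2\,\frac{\hat w_{st}}{\rho^2}+\frac{e_{st}+o_p(1)}{n\sqrt\rho}.
$$
The constant in $z$ absorbs $\log\rho$, and the weights divided by $n^2\rho$ converge in probability to $\mu_s\mu_t\kappa_{st}$. The weighted least squares formula gives
$$
n\rho^{5/2}(\hat\gamma-\gamma_n)\to_dN(0,1/I).
$$
It also shows that the standard error, multiplied by $n\rho^{5/2}$, converges in probability to $I^{-1/2}$. Since $n\rho^{5/2}=\tau_n\rho/\ell$, this proves part 1 and gives the level and power of the $t$-test.

For the upper bound on power, note that bounded $\tau_n$ implies $n\delta^2\to0$. By part 3 of Lemma A.1, we may replace the alternative by independent links with probabilities $p_{st}$. Let $b$ attain the minimum defining $I$. Take the null sequence with $\gamma=0$ and coefficients $\beta_n+c\tau b/(n\sqrt\rho)$. By (A.8), the log odds under the two laws differ by
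$$
\frac{c\tau(\omega_{st}-z_{st}'b)+o(1)}{n\sqrt\rho}.
$$
Their log likelihood ratio is an affine function of $T^2$ independent binomial counts. Under the null it converges in distribution to $N(-\sigma^2/2,\sigma^2)$, with $\sigma^2=c^2\tau^2I$. The Neyman–Pearson lemma gives the stated bound. ∎

**Proof of Theorem 5.2.** If $d\le n^{3/4}$ then $\ell\asymp\log n$. If $d>n^{3/4}$ then all the quantities below diverge. Hence $\tau_n\to\infty$ if and only if $d^3\log^2n/n\to\infty$, and $\sqrt n\,\delta\to\infty$ if and only if $d^2\log^2n/n\to\infty$.

*Sufficiency.* Part 1 follows from Theorem 5.1. For part 2, note that $d\to\infty$. By parts 2 and 4 of Lemma A.1,
$$
\sum_i\big[(D_i-\mathbb ED_i)^2-D_i\big]=2\gamma_n\sum_{i\ne j}p_{ij}w_{ij}+o(nd\delta)+O_p(\sqrt n\,d).
$$
Replacing $\mathbb ED_i$ by $\bar D_{X_i}$ changes the sum by $O_p(d)$. The denominator of $\tilde\gamma$ is $2(1+o_p(1))\sum_{i\ne j}p_{ij}w_{ij}$, which has order $n^2\rho^3=nd\delta\rho/\ell$. Thus
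$$
(\rho/\ell)(\tilde\gamma-\gamma_n)=o_p(1)+O_p\big(1/(\sqrt n\,\delta)\big)=o_p(1).
$$

*Necessity.* Fix $c\in(0,c^*)$ and a regular sequence of equilibria with laws $P$. Suppose that $d^3\log^2n/n$ is bounded along a subsequence. By Proposition 5.1, (A.7) applies and gives $H^2(P_i,P_i^0)\le C/n$. Then
$$
1-H^2(P,P^0)/2\ge(1-C/n)^n,
$$
so $\mathrm{TV}(P,P^0)$ stays away from one. The law $P^0$ is the regular equilibrium with $\gamma_n=0$. A consistent estimator would separate it from $P$ with probability tending to one, which is impossible.

If $d^2\log^2n/n$ is bounded along a subsequence, the same argument applies to $P$ and the law $Q$ in (A.7). By part 2 of Lemma 3.2, the link probabilities under $Q$ are $\rho\kappa_{st}(1+o(1))$. When $z$ spans all functions of the pair of types, $Q$ is therefore a regular equilibrium with $\gamma_n=0$ and coefficients tending to $\beta$. Again no consistent estimator exists. ∎
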